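# Modified barrier functions (the price of the "hot" start)

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nondegenerate problem, Polyak's Newton Modified Barrier Method (NMBM) has a "hot" start, after which a multiplier update costs $O(\ln\ln\varepsilon^{-1})$ Newton steps. We determine how much work can come before it on convex quadratically constrained problems.

We consider runs with unit initial multipliers and a nondecreasing sequence of penalty parameters $k_s\ge1$ fixed in advance. Each subproblem is solved to within distance $\varepsilon$ by Newton steps of step size at most one, regularized or not. It is started on the segment between the initial point and the last iterate. For every such sequence we find the logarithm of the worst-case number of Newton steps up to a constant factor, on problems with bounded data and a fixed Slater margin.

With a permanent parameter this number is $\exp(\Theta(1/\varepsilon))$, and it can be doubly exponential in the input length. With geometric growth it is $\exp(\Theta(\ln^2\varepsilon^{-1}))$. No sequence gives a polynomial method. The lower bounds come from one explicit family of nondegenerate problems with three variables and three constraints, and they hold for both the Frisch and the Carroll function. A second example gives an exponential bound for the Frisch version with an adjusted parameter, when the initial parameter is large enough and the subproblems are solved accurately.

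*Key words:* Modified barrier functions, multipliers method, Newton method, "hot" start, lower complexity bounds.

## Introduction

The modified barrier functions (MBF's) were introduced by Polyak [10]. The corresponding method alternates between minimizing a shifted and weighted barrier function and updating the weights, which estimate the Lagrange multipliers. Under the second order optimality conditions it converges linearly with a large fixed penalty parameter, and superlinearly with a growing one. Its Newton realization, the NMBM, eventually reaches a "hot" start. From that moment $O(\ln\ln\varepsilon^{-1})$ Newton steps suffice for each update, and each update at least halves the error.

The behavior of the updates was later understood globally. Convergence for every fixed parameter was proved by Powell [12] for linear programming, and by Jensen and Polyak [5] for convex programming, with averaged primal iterates. Polyak and Teboulle [11] treated the updates as an entropy-like proximal method for the dual problem.

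Less is known about the total number of Newton steps. Melman and Polyak [7] described the "hot" start for quadratic programming and bounded the work of a preliminary phase that reaches it, in terms of a condition number. Laude [6] recently obtained joint bounds for outer and Newton iterations in related Bregman proximal multiplier methods, whose parameters are chosen to keep each start in the region of quadratic convergence. These are upper bounds. It is also known that primal Newton steps can behave badly near the boundary of a barrier [13, 14], and implementations of the MBF often replace the logarithm near its pole by a quadratic [1, 2]. We know of no published lower bound on the Newton complexity of the MBF method.

The purpose of this paper is to find this complexity for convex quadratically constrained problems. On these problems the interior point methods (IPM's) need a number of Newton steps of order $\ln\varepsilon^{-1}$ [9]. We show that the NMBM with a permanent parameter needs only $O(1/\varepsilon)$ updates, but that a single one of them can cost $\exp(c/\varepsilon)$ Newton steps. Faster growth of the parameter lowers the cost according to an explicit formula, but never below a power of $1/\varepsilon$.

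The cause is the same property that makes the method fast near the solution: the multiplier of a passive constraint decreases geometrically. A constraint that is active at the solution may look passive for a long time. When the iterates reach it, its barrier has almost vanished. If the constraint is curved, the Newton method then has to move along the boundary in exponentially short steps.

## 1. Problem formulation and basic assumptions

Let $f_0$ and $-f_1,\dots,-f_m$ be convex polynomials of degree at most two on $\mathbb R^n$. We consider the problem

$$f^*=\min\{f_0(x)\mid x\in\Omega\},\qquad \Omega=\{x: f_i(x)\ge0,\ i=1,\dots,m\}.\tag{1}$$

Let $L(x,u)=f_0(x)-\sum u_if_i(x)$ and $\Omega_k=\{x: kf_i(x)+1\ge0,\ i=1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean. A point $x$ is an *$\varepsilon$-solution* if $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\ge-\varepsilon$ for $i=1,\dots,m$.

For $\tau\ge2$, the class $Q(m,\tau)$ consists of problems with at most $m$ constraints, given together with a point $x^0$, such that:

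(A1) On $\Omega_1$ we have $\|x\|\le\tau$, $|f_i(x)|\le\tau$ and $\|f_i'(x)\|\le\tau$ for all $i\ge0$.

(A2) $f_i(x^0)\ge\tau^{-1}$ for all $i\ge1$.

Such a problem has a Karush–Kuhn–Tucker pair $(x^*,u^*)$, and $f^*\le L(x^0,u^*)$ gives $\|u^*\|_1\le2\tau^2$. The IPM's find an $\varepsilon$-solution in $O(\sqrt m\ln(m\tau/\varepsilon))$ Newton steps [9].

We call the problem *nondegenerate* if the gradients of the active constraints are linearly independent, their multipliers are positive, and $L''_{xx}(x^*,u^*)$ is positive definite. A nondegenerate problem in $Q(m,\tau)$ satisfies all the assumptions of the basic theorem of [10].

## 2. Newton Modified Barrier Method

For $x\in\operatorname{int}\Omega_k$ let

$$F(x,u,k)=f_0(x)-k^{-1}\sum_{i}u_i\,\psi(kf_i(x)),\qquad \psi(0)=0,\quad\psi'(t)=(t+1)^{-p}.$$

This is the Modified Frisch Function for $p=1$ and the Modified Carroll Function for $p=2$. For $u>0$ and $k\ge1$ it tends to infinity at the boundary of the bounded set $\Omega_k$. Its Hessian is positive definite, because $\Omega_k$ contains no line. So it has a unique minimizer $\hat x=\hat x(u,k)$, and

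$$L'_x(\hat x,\hat u)=0,\qquad\text{where }\hat u_i=u_i(kf_i(\hat x)+1)^{-p}.\tag{2}$$

A *schedule* is a sequence $1\le k_0\le k_1\le\cdots$. We put $K_s=k_0+\dots+k_{s-1}$ and $K_0=0$. A *run with accuracy $\eta$* starts from $x^0$ and $u^0=(1,\dots,1)$ and satisfies

$$x^{s+1}\in\operatorname{int}\Omega_{k_s},\qquad\|x^{s+1}-\hat x(u^s,k_s)\|\le\eta,\qquad u_i^{s+1}=u_i^s\,(k_sf_i(x^{s+1})+1)^{-p}.\tag{3}$$

A *Newton step* replaces $x$ by a point $x+t\zeta\in\operatorname{int}\Omega_k$, where

$$(F''_{xx}(x,u,k)+\omega I)\zeta=-F'_x(x,u,k),\qquad0\le t\le1,\quad\omega\ge0.\tag{4}$$

The numbers $t$ and $\omega$ may be chosen at every step in any way. The backtracking rule of [10] has this form with $\omega=0$. Exact Euclidean trust region steps and cubically regularized steps have it as well.

A *Newton run* is a run in which each $x^{s+1}$ is obtained by finitely many steps (4), starting at a point of $[x^0,x^s]\cap\operatorname{int}\Omega_{k_s}$. The usual start is $x^s$. We allow a retreat toward $x^0$ because $x^s$ may lie outside $\Omega_{k_s}$ when the parameter grows.

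The *$\varepsilon$-cost* of a Newton run is the number of Newton steps made until the convex hull of the iterates $x^0,x^1,\dots$ found so far contains an $\varepsilon$-solution. Thus any averaging of the iterates is allowed for free.

## 3. Newton steps near a curved boundary

Write $x=(v,z)\in\mathbb R^{n-1}\times\mathbb R$, and let $d(x)=R^2-\|v\|^2-(z-1)^2$ with $0<R\le\frac32$. Consider

$$\Phi(x)=G(v)+\rho z^2+B(d(x)),\qquad B'(d)=-\rho\mu d^{-p},\tag{5}$$

where $\rho,\mu>0$, $p\in\{1,2\}$, and $G$ is any function that is twice differentiable on an open domain.

**Lemma 1.** *Let $0\le\alpha<\alpha'\le1$. Suppose that $N$ Newton steps for $\Phi$ keep $d$ positive and lead from a point with $z\le\alpha$ to a point with $z\ge\alpha'$. Then*

$$N\ge\tfrac12(\alpha'-\alpha)\,\mu^{-1/(2p+1)}.$$

**Proof.** Put $\beta=\mu^{1/(2p+1)}$. It suffices to show that a step $x^+=x+t\zeta$ from a point with $z\le1$ satisfies

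$$z^+\le\max\{z,0\}+2\beta.\tag{6}$$

Let $d=d(x)$ and $a=d'(x)$. The last component of $a$ is $2(1-z)$, and $0\le1-z\le\frac32$. The last equation of the Newton system, divided by $2\rho$, is

$$\kappa\zeta_z=-z+(1-z)\lambda,\qquad \kappa=1+\mu d^{-p}+\frac{\omega}{2\rho}\ge1,\qquad\lambda=\mu d^{-p}\Big(1-\frac{p\,(a,\zeta)}{d}\Big).$$

Hence $z^+=(1-t/\kappa)z+(t/\kappa)(1-z)\lambda$. If $\lambda\le0$, then (6) follows.

If $\lambda>0$, then $(a,\zeta)<d$. From

$$0<d(x^+)=d+t(a,\zeta)-\|t\zeta\|^2$$

we obtain $\|t\zeta\|^2<2d$ and $-t(a,\zeta)<d$. The latter inequality gives $t\lambda\le(1+p)\mu d^{-p}$. Therefore

$$z^+\le\max\{z,0\}+\min\big\{\sqrt{2d},\ \tfrac32(1+p)\mu d^{-p}\big\}.$$

For $d\le2\beta^2$ the first term of the minimum is at most $2\beta$. For $d>2\beta^2$ the second is at most $\frac32(1+p)2^{-p}\beta\le2\beta$. □

The lemma does not assume that $\Phi$ decreases, and it does not depend on $G$. Upper bounds of the same form, a negative power of the barrier weight, were proved for regularized Newton steps on the classical logarithmic barrier by Hamad and Hinder [4].

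## 4. Basic theorem

Let $\theta>0$ be a small rational constant. For $\delta>0$ put $\rho=\theta^2\delta$. The problem $P(\delta)$ has the variables $x=(w,y,z)$, the initial point $x^0=(\frac12,0,0)$, and the data

$$\begin{aligned}f_0(x)&=2w+\rho(y^2+z^2),\\ f_1(x)&=w-\delta(1-\theta y),\\ f_2(x)&=w+\delta(1-\theta y),\\ f_3(x)&=100\,\big(2-w^2-y^2-(z-1)^2\big).\end{aligned}\tag{7}$$

The two linear constraints nearly coincide, so the updates move weight from $u_2$ to $u_1$ only slowly. After a short initial phase this transfer draws the iterates along the $y$-axis, inside the ball, while $u_3$ decays. The axis meets the boundary of the enlarged ball near $y=1$. From there the minimizers have to move in the direction of $z$, and Lemma 1 applies.

We choose $\delta$ so that this happens at a prescribed update $S$. Let

$$H(l)=\int_0^l\frac{dt}{1-\tanh t},\qquad b=\Big(1+\frac1{100k_S}\Big)^{1/2},\qquad A=H(\operatorname{artanh}(\theta b)).$$

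The condition on $\delta$ is

$$K_S+\tfrac13k_{S-1}\le\frac{A}{p\delta}\le K_S+\tfrac23k_{S-1}.\tag{8}$$

**Theorem 1.** *There exist absolute constants $\theta>0$ and $S_0$ such that the following statements hold for $p\in\{1,2\}$, every schedule, every $S\ge S_0$ and every $\delta$ satisfying* (8).

(i) *The problem $P(\delta)$ is nondegenerate and belongs to $Q(3,300)$.*

(ii) *In every run with accuracy $\delta$, the convex hull of $x^0,\dots,x^S$ contains no $\varepsilon$-solution with $\varepsilon\le\theta\delta/10$.*

(iii) *If in such a run $x^{S+1}$ is obtained by $N$ Newton steps from a point of $[x^0,x^S]$, then*

$$N\ge\big(4^S\,k_0k_1\cdots k_S/k_{S-1}\big)^{1/3}.\tag{9}$$

**Proof.** All constants in $O(\cdot)$ are absolute. In particular they do not depend on $\theta$, $S$, the schedule or the run. We first take $\theta$ small enough, and then $S_0\ge\theta^{-3}$ large enough.

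Put $h_s=k_s\delta$ and $h=h_{S-1}$. We have $\theta\le A\le2\theta$ and $1<b<1.005$. The schedule is nondecreasing, so $K_j/K_S\le j/S$ for $j\le S$, and $K_S\le Sk_{S-1}$. Thus (8) gives

$$\sum_{s<S}h_s=\delta K_S\le2\theta,\quad p\delta K_S\ge\frac{3\theta}5,\quad\delta\le\frac{2\theta}S,\quad ph\ge\frac{3\theta}{5S},\quad\frac1\rho\le\frac{4Sk_{S-1}}{\theta^3}.\tag{10}$$

On $\Omega_1$ we have $|w|,|y|\le\frac32$. Hence $0<1-\theta y<2$ and $f_1<f_2$ there. The equation $L'_x(x,u)=0$ is equivalent to

$$\frac{u_1+u_2}2=1+100u_3w,\qquad z=\frac{100u_3}{\rho+100u_3},\qquad\theta y=(1-z)\,\frac{u_1-u_2}2.\tag{11}$$

(i) Conditions (A1) and (A2) follow directly from (7). The pair $(x^*,u^*)$ satisfies (11). Since $f_2>f_1\ge0$ on $\Omega$, the second constraint is passive and $w^*>0$. So $u_2^*=0$ and $u_1^*\ge2$. If $u_3^*=0$, then (11) gives $\theta y^*\ge1$, which is impossible. Hence $u_3^*>0$ and $z^*<1$.

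The $z$-component of $f_3'(x^*)$ is therefore nonzero, while $f_1'$ is a nonzero vector whose $z$-component vanishes. So the active gradients are independent. Finally, $L''_{xx}(x^*,u^*)\succeq200u_3^*I$.

(ii) We describe the multipliers of the linear constraints by

$$\sigma_s=\tfrac12(u_1^s+u_2^s),\qquad l_s=\tfrac12\ln(u_1^s/u_2^s),$$

so that $u_1^s=\sigma_s(1+\tanh l_s)$ and $u_2^s=\sigma_s(1-\tanh l_s)$. Hats denote the same quantities for the exact pair (2) at the update under consideration.

Let $E_0=0$ and $E_{s+1}=20\cdot5^{-s}(E_s+2)+3$. Then $E_s\le183$ for all $s$. Put $h_{-1}=0$. We prove by induction on $s=0,\dots,S$ that

$$|\sigma_s-1|\le E_sh_{s-1},\qquad0\le l_s\le3\delta K_s,\tag{12}$$

and that for every $j<s$,

$$k_jf_3(x)+1\ge14k_j\,\frac{S-j}S\quad\text{at }x=\hat x(u^j,k_j)\text{ and at }x=x^{j+1}.\tag{13}$$

First we record a consequence of (13). The geometric mean of any initial part of the sequence $1,\frac{S-1}S,\dots,\frac1S$ is at least $(S!)^{1/S}/S\ge\exp(-1)$, and $14\exp(-1)>5$. So if (13) holds up to the index $j$, then at update $j$

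$$\max\{\hat u_3,\,u_3^{j+1}\}\le(5^{j+1}k_0\cdots k_j)^{-p}.\tag{14}$$

For $s=0$ there is nothing to prove. Suppose the statements hold up to some $s<S$, and consider update $s$.

(a) *The linear constraints.* If $\hat w\ge0$, then (11) gives

$$1\le\hat\sigma\le\sigma_s(k_sf_1(\hat x)+1)^{-p},$$

so $k_sf_1(\hat x)\le E_sh_s$. If $\hat w\le0$, then $1\ge\hat\sigma\ge\sigma_s(k_sf_2(\hat x)+1)^{-p}$, so $k_sf_2(\hat x)\ge-E_sh_s$. In both cases

$$|\hat w|\le(E_s+2)\delta.\tag{15}$$

Hence $k_sf_1$ and $k_sf_2$ are $O(h_s)$ at $\hat x$. They change by at most $(1+O(\theta))h_s$ when $\hat x$ is replaced by $x^{s+1}$. Using $\delta\le h_s\le2\theta$ we obtain from (2) and (3)

$$\hat\sigma=1+O(h_s),\qquad|\sigma_{s+1}-\hat\sigma|\le3h_s,\tag{16}$$

$$\hat l=l_s+ph_s(1-\theta\hat y)+O(h_s^2),\qquad l_{s+1}=\hat l+O(h_s^2).\tag{17}$$

In particular, $\hat l$ and $l_{s+1}$ lie in $[0,3\delta K_{s+1}]\subset[0,6\theta]$. This is the second part of (12) for $s+1$.

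(b) *The speed of the transfer.* By (11), $\theta\hat y=(1-\hat z)\hat\sigma\tanh\hat l$ and $0<\hat z<1$. Put $r_s=\hat z\,\delta K_{s+1}$. Then

$$0\le\theta\hat y\le\tanh\hat l+O(\theta h_s),\qquad\theta\hat y=\tanh l_s+O(h_s+r_s).\tag{18}$$

Now (17) and Taylor's formula give

$$H(l_{s+1})-H(l_s)=ph_s+O(h_s^2+h_sr_s).\tag{19}$$

The derivation of (19) used only (12). So (19) holds, with the same constant, for all earlier updates.

For $j<s$ we have $r_j\le2\theta(j+1)/S$ by (10). We also have $r_j\le20(j+1)5^{-j}\theta^{-2}$, by (11), (14) and $K_{j+1}\le(j+1)k_j$. The geometric mean of these bounds gives

$$\sum_{j<s}r_j=O((\theta S)^{-1/2})=O(\theta).$$

For the current update, $r_s\le2\theta$. Summing (19) and using $h_j\le h$, we obtain

$$H(l_{s+1})=p\delta K_{s+1}+O(\theta h),\qquad H(\hat l)=p\delta K_{s+1}+O(\theta h).\tag{20}$$

(c) *The ball constraint.* For $0\le l=O(\theta)$, the derivative of $\tanh l$ with respect to $H(l)$ is

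$$(1-\tanh^2l)(1-\tanh l)=1-O(\theta).\tag{21}$$

We compare $H(\hat l)$ with $A$. From (8), (18), (20) and (21),

$$\theta(b-\hat y)\ge(1-O(\theta))\,p\delta\big(K_S-K_{s+1}+\tfrac13k_{S-1}\big).$$

The last bracket is at least $K_S(S-s-\frac23)/S\ge K_S(S-s)/(3S)$. By (10) it follows that

$$b-\hat y\ge\frac{S-s}{6S}.\tag{22}$$

Since $k_s\le k_S$, we have

$$k_sf_3(x)+1\ge100k_s\big(b^2+1-w^2-y^2-(z-1)^2\big).$$

At both $\hat x$ and $x^{s+1}$ the bracket is at least $b^2-\hat y^2-O(\delta)$. As $b+\hat y\ge1$, this is at least $(S-s)/(6S)-O(\theta/S)$. So (13), and hence (14), hold for $j=s$.

Now (11), (14) and (15) give $|\hat\sigma-1|\le20\cdot5^{-s}(E_s+2)\delta$. Together with (16) this is the first part of (12) for $s+1$. The induction is complete.

By (22), every point $x$ of the convex hull of $x^0,\dots,x^S$ has $y\le1.1$. If also $f_1(x)\ge-\varepsilon$, then

$$f_0(x)\ge2w\ge2\delta-2.2\theta\delta-2\varepsilon.$$

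The point $(\delta(1-1.4\theta),\,1.4,\,1)$ is feasible, so $f^*\le2\delta-2.8\theta\delta+3\theta^2\delta$. Hence $f_0(x)>f^*+\varepsilon$ whenever $\varepsilon\le\theta\delta/10$.

(iii) From (10), (11) and (14) we obtain

$$z^S\le\delta+400S\theta^{-3}5^{-S}\le\frac1{100S}.$$

The same bound holds on the whole segment $[x^0,x^S]$.

From now on hats refer to update $S$. Note that $k_S$ may be arbitrarily large. We claim that

$$\hat z\ge\frac1{25S}.\tag{23}$$

Suppose not. Then $100\hat u_3\le\rho$ by (11), so $\hat\sigma=1+O(\rho)$. The inclusion $\hat x\in\Omega_{k_S}$ gives $\hat y^2\le b^2+2\hat z\le(b+\hat z)^2$. Therefore

$$\tanh\hat l=\frac{\theta\hat y}{(1-\hat z)\hat\sigma}\le\theta(b+3\hat z)+O(\theta\rho)\le\theta b+\frac\theta S\Big(\frac3{25}+O(\theta)\Big).\tag{24}$$

On the other hand, $f_1<f_2$ implies $\hat l>l_S$. Hence

$$(k_Sf_1(\hat x)+1)^p=u_1^S/\hat u_1\le\sigma_S/\hat\sigma=1+O(\theta).$$

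Since $k_S\delta\ge h$, it follows that

$$\hat l-l_S=\frac p2\ln\Big(1+\frac{2k_S\delta(1-\theta\hat y)}{k_Sf_1(\hat x)+1}\Big)\ge ph\,(1-O(\theta)).$$

We have $H'\ge1$ on $[0,\infty)$, and $H(l_S)=p\delta K_S+O(\theta h)$ by (20). So the right inequality in (8) gives $H(\hat l)\ge A+ph(\frac13-O(\theta))$. By (21) and (10),

$$\tanh\hat l\ge\theta b+\frac\theta S\Big(\frac15-O(\theta)\Big).$$

This contradicts (24) and proves (23). Consequently $z^{S+1}\ge\hat z-\delta\ge3/(100S)$.

The function $F(\cdot,u^S,k_S)$ has the form (5), with $v=(w,y)$, $R^2=b^2+1$ and

$$\mu=\frac{100u_3^S}{\rho\,(100k_S)^p}.$$

By (14), $\rho\le1$ and (10), we have $\mu\le\mu_1^p$, where

$$\mu_1=\frac1{\rho\,5^Sk_0\cdots k_S}\le\frac{4S}{\theta^35^S}\cdot\frac{k_{S-1}}{k_0\cdots k_S}<1.$$

Since $p/(2p+1)\ge\frac13$, Lemma 1 gives $N\ge\mu_1^{-1/3}/(100S)$. For large $S_0$ this implies (9). □

**Remark 1.** Condition (8) confines $1/\delta$ to an interval of length at least $1/(6\theta)>1$. So $1/\delta$ can be taken to be an integer of order $K_S$, and $P(\delta)$ then has input length $O(\ln K_S)$. For a permanent parameter $k$, the bound (9) is $(4k)^{S/3}$. For fixed $k$ it is doubly exponential in the input length.

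**Remark 2.** For a permanent parameter the number $A$ does not depend on $S$. Then (8) only asks that the fractional part of $A/(pk\delta)$ lie in $[\frac13,\frac23]$. Thus Theorem 1 applies, asymptotically, to one third of all small values of $\delta$.

## 5. Upper bound

For $T>0$ define the index $S(T)$ by $K_{S(T)}\le T<K_{S(T)+1}$, and let

$$\Pi(T)=\prod_{s=0}^{S(T)}(2k_s).$$

Note that $\Pi(T)\ge K_{S(T)+1}>T$.

We use the following facts from [9] and [8, Section 4.1]. A convex quadratic function plus a sum of terms $-c_i\ln g_i$, with $c_i\ge1$ and $g_i$ concave quadratic, is standard self-concordant. Let $\Phi$ be such a function with a bounded domain and minimizer $\hat x$. Let $\|\cdot\|_x$ be the norm defined by $\Phi''(x)$, and let $\lambda$ be the Newton decrement at $x$. Then:

- The open unit ball of $\|\cdot\|_x$ about $x$ lies in the domain.
- If $\lambda<1$, then $\|\hat x-x\|_x\le\lambda/(1-\lambda)$.
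- The Newton step with $t=1/(1+\lambda)$ and $\omega=0$ lowers $\Phi$ by at least $\lambda-\ln(1+\lambda)$, and the new decrement is at most $2\lambda^2$.

The next theorem combines these facts with the entropy argument used for the multiplier updates in [5, 11].

**Theorem 2.** *Let $p=1$. There exists $C=C(m,\tau)$ such that for every problem in $Q(m,\tau)$, every schedule and every $0<\varepsilon\le1$, some Newton run with accuracy $\varepsilon$ has $\varepsilon$-cost at most $\Pi(C/\varepsilon)^C$.*

**Proof.** Here the constants in $O(\cdot)$ depend only on $m$ and $\tau$. Let $S=S(C_1/\varepsilon)$, where $C_1\ge1$ is chosen below. Put $K=K_{S+1}$ and $r=1/(2\tau K)$.

At update $s\le S$ consider the self-concordant function

$$\Phi_s=\frac{k_s}{\min_iu_i^s}\,F(\cdot,u^s,k_s).$$

Start at $x^0$, or at $x^s$ if it lies in the domain and gives a smaller value. Take steps with $t=1/(1+\lambda)$ until $\lambda\le r/2$, and let $x=x^{s+1}$ be the result.

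Then $\|\hat x-x\|_x\le r$, so the two points $x\pm(\hat x-x)/r$ lie in $\Omega_{k_s}$. Each $g_i=k_sf_i+1$ is concave and nonnegative on that set, which gives $|g_i(\hat x)/g_i(x)-1|\le r$. Together with (A1) this yields

$$\|x^{s+1}-\hat x\|\le\tau r\le\varepsilon,\qquad|u_i^{s+1}-\hat u_i|\le r\hat u_i.\tag{25}$$

For $v\ge0$ and $u>0$ let $D(v,u)=\sum_i(v_i\ln(v_i/u_i)-v_i+u_i)\ge0$. The inequality $D(v,u/2)\ge0$ gives

$$\|u\|_1\le2D(v,u)+2\|v\|_1.\tag{26}$$

By (2), $\hat x$ minimizes $L(\cdot,\hat u)$, so $L(\hat x,\hat u)\le f^*$. Using $\ln(1+t)\le t$ we obtain

$$D(v,u^s)-D(v,\hat u)=\sum_i\big(k_s\hat u_if_i(\hat x)-v_i\ln(k_sf_i(\hat x)+1)\big)\ge k_s\big(L(\hat x,v)-f^*\big).\tag{27}$$

By (25),

$$D(v,u^{s+1})-D(v,\hat u)\le r\,(2\|v\|_1+\|\hat u\|_1).\tag{28}$$

For $v=u^*$ the right side of (27) is nonnegative. So (26)–(28) show that $D(u^*,u^s)+2\|u^*\|_1$ grows by a factor of at most $1+2r$ per update. Since $r(S+1)\le1$, all the vectors $u^s$ and $\hat u$ have norm $O(1)$.

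Now let $v$ be $0$ or $u^*+e_i$, where $e_i$ is a coordinate vector. Sum (27) over $s\le S$ and use (25), (28) and the convexity of $L(\cdot,v)$. For $\bar x=K^{-1}\sum_{s\le S}k_sx^{s+1}$ this gives

$$L(\bar x,v)-f^*\le C_2/K,$$

with $C_2$ depending only on $m$ and $\tau$. Take $C_1=\max\{1,C_2\}$, so that $C_2/K<\varepsilon$. The choice $v=0$ gives $f_0(\bar x)\le f^*+\varepsilon$. The choice $v=u^*+e_i$, with $L(\bar x,u^*)\ge f^*$, gives $f_i(\bar x)\ge-\varepsilon$. So $\bar x$ is an $\varepsilon$-solution.

It remains to count the steps. We have

$$F(x^0,u^s,k_s)-F(\hat x,u^s,k_s)\le2\tau+\tau\|u^s\|_1=O(1),\qquad\min_iu_i^s\ge\prod_{j<s}(\tau k_j+1)^{-1}.$$

While $\lambda\ge\frac14$, each step lowers $\Phi_s$ by at least $\frac1{40}$. After that $O(\ln\ln r^{-1})$ steps remain. So update $s$ takes

$$O\Big(k_s\prod_{j<s}(\tau k_j+1)+\ln\ln r^{-1}\Big)$$

steps. The sum over $s\le S$ is at most a fixed power of $\Pi(C_1/\varepsilon)$. □

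## 6. Complexity of the permanent and varying parameter versions

Fix a schedule, $m\ge3$ and $\tau\ge300$. For each problem in $Q(m,\tau)$ take the least $\varepsilon$-cost of a Newton run with accuracy $\varepsilon$. Let $\mathcal N(\varepsilon)$ be the supremum of these numbers over the class. In this definition the step sizes and regularization parameters are chosen optimally for each problem.

**Theorem 3.** *Let $p=1$. There exist an absolute constant $c>0$ and a constant $C=C(m,\tau)$ such that, for every schedule,*

$$\Pi(c/\varepsilon)^{1/6}\le\mathcal N(\varepsilon)\le\Pi(C/\varepsilon)^C\qquad\text{whenever }\varepsilon\le c/K_{S_0}.\tag{29}$$

*The lower bound already holds on a nondegenerate problem $P(1/q)$ with an integer $q\le1/\varepsilon$. It is also valid for $p=2$.*

**Proof.** The upper bound is Theorem 2. For the lower bound let $c=\theta^2/40$ and $S=S(c/\varepsilon)\ge S_0$. Choose $\delta=1/q$ satisfying (8), as in Remark 1. By (10),

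$$\delta\ge\frac{3\theta}{10K_S}\ge\frac{12\varepsilon}\theta.$$

So $\varepsilon\le\theta\delta/10\le\delta$, and Theorem 1 applies. By part (ii), the run has to compute $x^{S+1}$. Since $k_{S-1}^2\le k_0\cdots k_S$, the right side of (9) is at least $\Pi(c/\varepsilon)^{1/6}$. □

Evaluating $\Pi$ gives the following statement.

**Corollary.** *Let $p=1$ and $\varepsilon\to0$.*

(a) *If $k_s=k$, then $\ln\mathcal N(\varepsilon)=\Theta\big(\ln(2k)/(k\varepsilon)\big)$, with constants independent of $k$.*

(b) *If $k_s=(s+1)^a$ with $a>0$, then $\ln\mathcal N(\varepsilon)=\Theta(\varepsilon^{-1/(a+1)}\ln\varepsilon^{-1})$.*

(c) *If $k_s=a^s$ with $a>1$, then $\ln\mathcal N(\varepsilon)=\Theta(\ln^2\varepsilon^{-1})$.*

(d) *If $k_s=2^{2^s}$, then $\ln\mathcal N(\varepsilon)=\Theta(\ln\varepsilon^{-1})$.*

(e) *For every schedule, at least $(c/\varepsilon)^{1/6}$ Newton steps are needed on a problem of input length $O(\ln\varepsilon^{-1})$. So no schedule makes the Newton runs polynomial in the input length and $\ln\varepsilon^{-1}$.* □

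**Remark 3.** If the Newton method converged quadratically from $x^S$, in the sense that its error after $j$ steps were at most $2^{1-2^j}$ times the initial error, then update $S$ would take $O(\ln\ln\varepsilon^{-1})$ steps. So the work counted in the lower bound (29) is all done before the "hot" start. There is no conflict with the estimates of [10], which begin at that moment.

## 7. Adjusted parameter version

The adjusted parameter version of [10, Sections 5 and 6] does not follow a schedule fixed in advance. For a given $0<\gamma\le\frac12$, it keeps the initial parameter $k$ as long as every update $s=0,1,\dots$ passes the test

$$\max\Big\{-\min_if_i(x^{s+1}),\ \|F'_x(x^{s+1},u^{s+1},k)\|,\ \sum_iu_i^{s+1}|f_i(x^{s+1})|\Big\}\le\gamma^{s+2}.\tag{30}$$

After a failure it resets the multipliers and increases $k$. Such a test detects the slow progress on $P(\delta)$. But it is applied only after a subproblem has been solved, and an expensive subproblem can come first.

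**Theorem 4.** *Let $p=1$, $k\ge6\gamma^{-2}$ and $S\ge5$. There exists a nondegenerate problem in $Q(2,300)$, with two variables and input length $O(S\ln k)$, that has the following property. If the first $S$ subproblems are solved exactly, or with small enough errors, then the first $S$ updates pass the test* (30). *At least $7^{S/3}/10$ Newton steps from $x^S$ are then needed to come within distance $\frac1{12}$ of $\hat x(u^S,k)$.*

**Proof.** Let $\rho$ be an integer power of $2$ with $\frac14\le\rho(10k+1)^S\le\frac12$. Let $x=(y,z)$, $x^0=0$, and

$$f_0=\rho(z^2-2y),\qquad f_1=10-y^2,\qquad f_2=100\,\big(2-y^2-(z-1)^2\big).$$

The equation $L'_x(x,u)=0$ reads

$$y\,(u_1+100u_2)=\rho,\qquad z=\frac{100u_2}{\rho+100u_2}.\tag{31}$$

The first constraint is passive on $\Omega$. So $u_2^*>0$, and the problem is nondegenerate.

Consider exact minimization. Since $f_1\le10$, we have $u_1^s\ge(10k+1)^{-s}$. For $1\le s\le S$, (31) then gives

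$$0<y^s\le\tfrac12(10k+1)^{s-S},\qquad0<z^s<1.$$

At these points $f_1\ge9$, $f_2\ge75$ and $\|f_i'\|\le3f_i$ for $i=1,2$. So for $s<S$ the point $x^{s+1}$ is feasible, and

$$u_i^{s+1}f_i(x^{s+1})<u_i^s/k\le k^{-s-1}.$$

By (2), the gradient term in (30) is at most $\sum_iu_i^{s+1}\|f_i'(x^{s+1})\|$. Hence the left side of (30) is less than $6k^{-s-1}\le\gamma^{s+2}$.

Further,

$$u_2^S\le(75k+1)^{-S}\le4\rho\,7^{-S},\qquad u_1^S\le(10k+1)^{-S}\prod_{s=1}^S\Big(1-\frac{(y^s)^2}{10}\Big)^{-1}\le8\rho.$$

Therefore $z^S\le400\cdot7^{-S}<\frac1{20}$.

At update $S$ we have $0<\hat y<\frac32$. Since $k\ge24$, this gives $\hat u_1\le8\rho/(7k)<\rho/6$. By (31), $100\hat u_2>\rho/2$, and so $\hat z>\frac13$. The Newton steps must thus raise $z$ from below $\frac1{20}$ to at least $\frac14$. The function $F(\cdot,u^S,k)$ has the form (5) with $\mu=u_2^S/(\rho k)<7^{-S}$, and Lemma 1 gives the bound.

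The inequalities obtained for the tests, $z^S$, $\hat z$ and $\mu$ are strict, and $\hat x(u,k)$ is continuous in $u$. So they remain true under small errors. □

For fixed $k$ this bound is exponential in the input length. We do not claim that it is sharp.

## 8. Some concluding remarks

Theorem 1 does not depend on how $x^1,\dots,x^S$ are computed. This matters for the proposal in [10] to combine path-following with multiplier updates. The point $\hat x(u^0,k)$ lies on the shifted barrier trajectory. For $p=1$ it is an $\varepsilon$-solution once $k\ge m/\varepsilon$, because there $f_i>-1/k$ and $f_0-f^*\le\sum\hat u_if_i\le m/k$.

Suppose that this trajectory is followed only up to $k=c/(S\varepsilon)$, with $S\ge S_0$. Then $O(\ln S)$ further doublings of $k$ would finish the computation. If instead $k$ is frozen and the multiplier updates are switched on, at least $(4k)^{S/3}$ Newton steps can be required. So the cost of an early switch can be doubly exponential in the number of doublings omitted.

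The lower bounds concern primal Newton steps on the MBF itself, continued until the subproblem is solved to the stated accuracy. A stopping rule based only on the length of the Newton direction may end the expensive subproblem sooner, but the point it returns then lacks that accuracy. We have not treated step sizes greater than one. Nor have we treated starts built from older iterates, such as the one in the varying parameter version of [10], although the proof of Theorem 1 covers every start with $z\le1/(100S)$.

The proofs also do not apply to the quadratically extrapolated functions of [1, 2], or to primal-dual methods such as [3]. The examples show that some departure from the basic scheme of Section 2 is necessary for a polynomial bound, and that a better schedule or a better damping rule is not enough.
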